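\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\Reg}{Reg}

\title{A Sharp Pseudospectral Price for Planning Error\\ in Latent World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner that trusts a latent world model loses at most twice the largest gap between predicted
and true plan-cost. You et al.\ price this gap for a linear latent model whose residual grows at
rate $L$ with the distance from the data manifold, and they ask for the sharp form of the price.
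Their formula overlooks a feedback: the residual moves the state off the manifold, which enlarges
later residuals. It can therefore fail by a factor exponential in the horizon. We determine the
correct price for every non-expansive latent model, up to universal constant factors in its value
and in $L$. The price is set by an off-manifold pseudospectrum of the transition matrix, which
defines a critical rate $L_c$. Well below $L_c$, residuals are amplified only by the powers of the
transition matrix. Well above it, they grow geometrically at the rate given by the pseudospectral
radius. The lower bound holds for each individual model, uses real deterministic residuals, and
applies to every rule for choosing among the candidates. None of the constant factors grows with
the latent dimension or the horizon. The price can be computed from the learned model, and it
yields a convex planner that pays the price of the optimal plan only.
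\end{abstract}

\section{Introduction}
\label{sec:intro}

An agent with a latent world model chooses its actions by simulating candidate plans and executing
the one whose predicted end state is closest to the goal. The model is accurate near its training
data, but the candidates need not stay there. A guarantee for such a planner has to say how much
an excursion from the data can cost.

You et al.~\cite{you} address this in two steps. Their Theorem~1 bounds the suboptimality of the
chosen plan $\hat u$ by $2\sup_u|\hat D(u)-D(u)|$, where $\hat D$ and $D$ are the predicted and
true costs. Their Theorem~4 is the quantitative version of that bound. For a linear model
$(\hat A,\hat B)$, a residual of size at most $\delta_0+L\,\mathrm{dist}(z,\M)$, and random actions
of width $\sigma_u$, it asserts
\begin{equation}
D(\hat u)-D(u^\star)\le 2G_H\Big(\delta_0+L\rho_\M+L\sigma_u\sqrt{\tr W_H^\perp}\Big),
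\qquad G_H=\sum_{i<H}\|\hat A^i\|.
\label{eq:old}
\end{equation}
Here $\rho_\M$ and the Gramian $W_H^\perp$ measure how far the predicted rollout leaves the data
manifold $\M$. The first open direction in \cite{you} is to make this price sharp, so that it can
serve as a certificate.

The residual, however, is evaluated on the \emph{true} rollout. The derivation of \eqref{eq:old}
substitutes the excursion of the predicted one, and \eqref{eq:old} is false in general
(Section~\ref{ssec:examples}). A Gr\"onwall argument repairs it at the cost of a factor $(1+L)^H$,
but the repaired bound can be exponentially too large. We find the price that is correct in both
directions. It depends on how strongly the resolvent of $\hat A$ couples to the directions normal
to $\M$.

\paragraph{Contributions.}
\begin{enumerate}
\item[\textbf{(1)}] \textbf{A two-sided control-error theorem (Section~\ref{sec:theory}).}
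For every model with $\|\hat A\|\le1$ we bound the suboptimality by an explicit price and prove a
lower bound of the same form for that same model. The bounds locate, within a constant factor, the
value of $L$ at which the amplification stops being $G_H$ and becomes exponential.

\item[\textbf{(2)}] \textbf{The sharp price of the gap (Section~\ref{sec:pricing}).}
We determine the worst-case gap of a Gaussian plan, and of any fixed plan whose excursion is
nondecreasing. The converse rests on two facts about non-expansive models. Real residuals achieve
the growth rate of the complex pseudospectrum, and a residual cannot shut itself off by cancelling
the excursion that feeds it.

\item[\textbf{(3)}] \textbf{A certified planner (Section~\ref{sec:method}).}
Adding the price to the predicted cost gives a convex objective. Its minimizer has a guarantee in
which the supremum over candidates is replaced by the price of a single plan.
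\end{enumerate}
The main text outlines the arguments, and the appendices contain the complete proofs.

\section{Related Work}
\label{sec:related}

\paragraph{Guarantees for latent planning.}
The setting, the residual model and the off-manifold Gramian are those of \cite{you}, which is the
closest earlier work. Cui et al.~\cite{cui} bound planning regret by a pretraining risk. Bakshi and
Bose~\cite{bakshi} derive a worst-case-optimal sampling planner when the spread of the cost error
over the proposals is given. Bounds that follow errors through a rollout usually compound a
Lipschitz constant \cite{asadi,li}. We ask instead how large the error can be for one given model.

\paragraph{Pseudospectra and stability radii.}
Our $L_c$ is a structured complex stability radius, and our pseudospectrum is a spectral value set,
in the sense of Hinrichsen and Pritchard~\cite{hp}. Our upper bound is built on the classical
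small-gain argument \cite{zames} with exponential weights. The converse is the delicate direction.
For general matrices the real stability radius \cite{qiu} can exceed the complex one by an
arbitrary factor \cite{hp}, and the Kreiss matrix theorem relates resolvents to powers only up to a
factor of the dimension \cite{te}. Megretski~\cite{megretski} asked whether small-gain tests are
sharp up to a dimension-free constant against real gains, and the matrix form of his question has
a negative answer \cite{rump}. We obtain dimension-free constants because the model is
non-expansive and the residual may point in any direction. We are not aware of an earlier
two-sided estimate of this kind.

\paragraph{Pessimism and stopping arguments.}
A valid uncertainty penalty is known to give a guarantee that involves only the comparator
\cite{mopo,jin}, and \cite{you} proposes a penalty on off-manifold distance. Our contribution here
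is the penalty itself. The stopping rule in Lemma~\ref{lem:stop} is modelled on the
Calder\'on--Zygmund method \cite{cz} for deriving $L^1$-type information from an $L^2$ bound.

\section{A Sharp Control Bound for Latent-Space Planning}
\label{sec:theory}

\subsection{Setup}
\label{ssec:setup}

As in the main line of \cite{you}, the data manifold $\M\subsetneq\R^d$ is an affine subspace. Let
$P$ be the orthogonal projection onto its normal space, fix $z_\M\in\M$, and put
$r(z)=\mathrm{dist}(z,\M)=\|P(z-z_\M)\|$. From a given $z_0$, a plan $u=(u_0,\dots,u_{H-1})$
generates the true rollout
\begin{equation}
z_{k+1}=\hat Az_k+\hat Bu_k+\varepsilon(z_k,u_k),\qquad
\|\varepsilon(z,a)\|\le\delta_0+L\,r(z),
\label{eq:dyn}
\end{equation}
where $\delta_0\ge0$ and $L>0$. A function $\varepsilon$ with this bound is called
\emph{admissible}. The predicted rollout $\hat z_k$ is the one with $\varepsilon=0$, and
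$e_k=z_k-\hat z_k$. The costs are $\hat D(u)=\|\hat z_H-z_g\|$ and $D(u)=\|z_H-z_g\|$. The standard
planner executes $\hat u\in\arg\min_\U\hat D$ on a candidate set $\U$. The smallest suboptimality
that can be certified for a candidate $u$ is
\[
\Reg(u)=\sup_{\varepsilon\text{ admissible}}\Big[D(u)-\min_{u'\in\U}D(u')\Big].
\]
A \emph{Gaussian plan} has law $N(0,\sigma_u^2I)$ with $\sigma_u>0$. We write
\[
\rho_\M=\max_{k\le H}r(\hat A^kz_0),\qquad
W_k^\perp=\sum_{j<k}P\hat A^j\hat B\hat B^\top(\hat A^\top)^jP,\qquad
G_\tau=\sum_{i<\tau}\|\hat A^i\|.
\]

Unless stated otherwise we assume that $\hat A$ is \emph{non-expansive}: $\|\hat A\|\le1$. This
holds for the optimal linear predictor of any whitened encoder \cite{you}. It allows non-normal
and defective matrices, including the nilpotent Jordan blocks studied there.

\paragraph{The off-manifold pseudospectrum.}
For $\lambda$ larger than the spectral radius $\spr(\hat A)$, define
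\begin{equation}
\gamma(\lambda)=\max_{\zeta\in\mathbb C,\ |\zeta|=\lambda}\big\|P(\zeta I-\hat A)^{-1}\big\|,
\qquad
L_c=\frac1{\sup_{\lambda>1}\gamma(\lambda)}\in[0,\infty).
\end{equation}
The function $\gamma$ is continuous and tends to zero at infinity. For $\ell>L_c$ let
$\varrho(\ell)>1$ be the largest solution of $\ell\gamma(\lambda)=1$. This is the radius of the set
$\{\zeta:\|P(\zeta I-\hat A)^{-1}\|\ge1/\ell\}$. The \emph{amplification kernel} and the
\emph{price} of an excursion profile $s=(s_0,\dots,s_{H-1})$ are
\begin{equation}
\kappa_i(\ell)=\begin{cases}\|\hat A^i\|,&\ell\le L_c,\\ \varrho(\ell)^i,&\ell>L_c,\end{cases}
\qquad
T_\ell(s)=\sum_{k<H}\kappa_{H-1-k}(\ell)\,(\delta_0+Ls_k).
\label{eq:price}
\end{equation}
Finally, put $K=\min\{5,\,1+16L/L_c\}$, with $K=5$ if $L_c=0$.

\subsection{The control-error theorem: one price bounds both sides}

\begin{theorem}[Sharp control suboptimality]
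\label{thm:main}
Fix any model as above with $\|\hat A\|\le1$. Let $\U$ consist of $N$ Gaussian plans, and set
\[
s_k=\sigma_u\sqrt{\tr W_k^\perp},\qquad
s_k^+=s_k+\rho_\M+\sigma_u\sqrt{2\|W_k^\perp\|\log N}.
\]
\begin{enumerate}
\item[(a)] For every goal and every joint law of the candidates,
\[
\E\,\Reg(\hat u)\ \le\ 2K\,T_{4L}(s^+)\ \le\ 10\,T_{4L}(s^+).
\]
\item[(b)] Suppose that the candidates are independent and $N$ is large enough, or that $N=2$ and
they are jointly Gaussian with cross-covariance $\alpha\sigma_u^2I$ for $\alpha<1$ close enough to
$1$. Then there is a deterministic goal for which
\[
\E\min_{u\in\U}\Reg(u)\ \ge\ \frac1{12000}\,T_{L/16}(s).
\]
\end{enumerate}
In (b), the thresholds on $N$ and $\alpha$ may depend on the data of the problem.
\end{theorem}

\begin{proof}[Proof outline]
Part (a) combines the gap estimate of Theorem~\ref{thm:gap} with Gaussian concentration. For (b) we
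construct two residuals that push the cost of any plan above and below a common affine function of
the plan. We then find two candidates on which that function nearly agrees. The full proof is in
Appendix~\ref{app:regret}.
\end{proof}

\begin{corollary}[The two regimes]
\label{cor:regimes}
If $L\le L_c/4$, then
\[
\E\,\Reg(\hat u)\le2\Big(1+\frac{16L}{L_c}\Big)G_H
\Big(\delta_0+L\rho_\M+L\sigma_u\sqrt{\tr W_H^\perp}+L\sigma_u\sqrt{2\|W_H^\perp\|\log N}\Big).
\]
If $L>16L_c$, then in the setting of Theorem~\ref{thm:main}(b) every rule for choosing a candidate
has $\E\,\Reg\ge\delta_0\,\varrho(L/16)^{H-1}/12000$.
\end{corollary}

\begin{proof}
In the first case the kernel is $\|\hat A^i\|$, and $W_k^\perp\preceq W_H^\perp$. In the second,
keep only the term $k=0$ of \eqref{eq:price}.
\end{proof}

\paragraph{Reading.}
The lower bound holds for the given $(\hat A,\hat B,\M,H,\delta_0,L,\sigma_u)$, and not merely for
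a worst-case member of a family. When $\rho_\M=0$ and $N=2$ we have $s^+\le2.2\,s$, so the two sides
differ only by universal factors in the value and in the argument of the kernel.
Corollary~\ref{cor:regimes} settles the status of \eqref{eq:old}. For $L\ll L_c$ it holds in
expectation, with asymptotically the stated constant, once a $\sqrt{\log N}$ term is added. For
$L>16L_c$ and $\delta_0>0$ it fails at long horizons on \emph{every} non-expansive model, because
its right side grows only polynomially in $H$.

\section{Pricing the Gap from Above and Below}
\label{sec:pricing}

For a plan $u$, let $\eta(u)$ be the supremum of $\|e_H\|$ over all residual sequences with
$\|\varepsilon_k\|\le\delta_0+Lr(z_k)$. Then $|\hat D(u)-D(u)|\le\eta(u)$. If the actions of $u$ are
distinct, every such sequence comes from an admissible function. In that case the goal
$z_g=\hat z_H$ shows that $\eta(u)$ is the least bound on the gap that is valid for all goals.

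\begin{theorem}[Sharp price of the gap]
\label{thm:gap}
Let $\|\hat A\|\le1$, let $u$ be a fixed or random plan, and let $0\le s_0\le\dots\le s_{H-1}$
satisfy $\E\,r(\hat z_k)^2\le s_k^2$ for all $k<H$.
\begin{enumerate}
\item[(a)] $\E\,\eta(u)\le K\,T_{4L}(s)$.
\item[(b)] If also $\E\,r(\hat z_k)\ge s_k/2$ for all $k<H$, then
$\E\,\eta(u)\ge T_{L/16}(s)/5640$. More precisely, there are vectors $\omega_k$ with
$\|\omega_k\|\le1$, depending only on $(\hat A,P,H,L)$, such that one of the two laws
$\varepsilon_k=\pm(\delta_0+Lr(z_k))\,\omega_k$ has $\E\|e_H\|\ge T_{L/16}(s)/5640$.
\end{enumerate}
\end{theorem}

Both parts apply to a fixed plan with nondecreasing excursion $s_k=r(\hat z_k)$, and to a Gaussian
plan when $\rho_\M=0$.

The proof runs backward in time. A \emph{costate} is a real sequence $(p_i,v_i)_{i\ge0}$ with
\[
p_{i+1}=\hat A^\top p_i+v_i,\qquad v_i\in\ran P.
\]
It has \emph{gain $\ell$} if $\|p_0\|=1$ and $\|v_i\|\le\ell\|p_i\|$ for all $i$. The vector $p_i$
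measures the sensitivity of the terminal error to the residual at time $H-1-i$, and $v_i$ records
the feedback through the distance to $\M$.

\subsection{The upper bound: amplification is limited by the kernel}

For $x\in[0,\infty)^H$ let $\Psi(x)$ be the supremum of $\sum_{i<H}\|p_i\|x_i$ over costates of
gain $L$.

\begin{lemma}[Kernel bound]
\label{lem:kernel}
If $x$ is random, $\E x_i^2\le t_i^2$ and $t_0\ge\dots\ge t_{H-1}\ge0$, then
$\E\,\Psi(x)\le K\sum_{i<H}\kappa_i(4L)\,t_i$.
\end{lemma}

\begin{proof}[Proof outline]
Decompose $t$ into step functions and apply a weighted small-gain estimate to each. Above the
threshold the weight is $\varrho(4L)$. Below it, the weight is moved inside the unit circle by a
distance comparable to the decay rate of $\hat A$, which avoids a loss of $\sqrt H$. See
Appendix~\ref{app:upper}.
\end{proof}

\subsection{The lower bound: real residuals attain the kernel}

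The pseudospectrum is defined by complex vectors. The real part of a complex growing mode may pass
through zero, and the feedback available to a real residual vanishes there. The next lemma shows
that this costs only a constant factor.

\begin{lemma}[Real growth at the complex rate]
\label{lem:real}
If $\ell>L_c$, there is a costate of gain $8\ell$ with $\|p_i\|\ge\varrho(\ell)^i$ for all $i$.
\end{lemma}

\begin{proof}[Proof outline]
A complex mode traces an ellipse. If the ellipse is wide, its real trajectory stays away from zero.
If it is narrow, non-expansiveness forces the resolvent to be large at a real point of no smaller
modulus, which gives a real mode. See Appendix~\ref{app:real}.
\end{proof}

There is a second obstacle. The accumulated error may cancel the predicted excursion and return the
true state to $\M$, where the residual is small again. We exclude this by testing the excursion
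against a costate that stays bounded.

\begin{lemma}[Bounded test costates]
\label{lem:stop}
Let $\ell>0$. Put $\varrho=\varrho(\ell)$ if $\ell>L_c$ and $\varrho=1$ otherwise. Fix $n\ge1$ and
$m_0>0$, and let $m_i=m_0\varrho^i$. For $x=(x_i)_{i<n}$ with $x_i\in\ran P$, define the seminorm
\[
\Phi(x)=\max\Big\{\sum_{i<n}\ip{w_i}{x_i}:\ (q,w)\text{ a costate},\ q_0=0,\
\|w_i\|\le\ell m_i,\ \|q_i\|\le10m_i\ \ (i<n)\Big\}.
\]
If $x$ is random with $\E\|x_i\|^2\le t_i^2$ and $\E\|x_i\|\ge t_i/2$, where
$t_0\ge\dots\ge t_{n-1}\ge0$, then $\E\,\Phi(x)\ge\frac\ell4\sum_{i<n}m_it_i$.
\end{lemma}

\begin{proof}[Proof outline]
Align $w_i$ with $x_i$, but switch it off whenever $q_i$ is large. Non-expansiveness keeps $q$
bounded, and Parseval's identity shows that the switched-off times carry little weight. See
Appendix~\ref{app:stop}. Appendix~\ref{app:gaplower} combines the two lemmas into
Theorem~\ref{thm:gap}(b).
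\end{proof}

\section{A Theory-Guided Planner and Examples}
\label{sec:method}

\subsection{Planning against the price}

For any plan let $\bar s_k(u)=\max_{j\le k}r(\hat z_j(u))$ and $\pi(u)=K\,T_{4L}(\bar s(u))$.

\begin{corollary}[Only one plan is priced]
\label{cor:planner}
Let $\U$ be any compact set of plans and let $\tilde u$ minimize $\hat D+\pi$ over $\U$. For every
admissible residual and every $u\in\U$, in particular for the true optimum,
\[
D(\tilde u)-D(u)\le2\pi(u).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:gap}(a) gives $|D-\hat D|\le\pi$ on $\U$. Hence
$D(\tilde u)\le\hat D(\tilde u)+\pi(\tilde u)\le\hat D(u)+\pi(u)\le D(u)+2\pi(u)$.
\end{proof}

The objective is a nonnegative combination of maxima of norms of affine functions, so on a polytope
it is a second-order cone program. The kernel is computed once per model. Each $\gamma(\lambda)$ is
an $H^\infty$ norm, for which standard algorithms exist \cite{hp}. By the maximum principle
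$\gamma$ is nonincreasing, so $\varrho$ can be found by bisection.

\subsection{Examples}
\label{ssec:examples}

In all four examples $z_0=0$, and $\mathbf f_j$ denotes a coordinate vector.

\paragraph{The feedback cannot be ignored.}
Take $\hat A=I_2$, $\hat B=\mathbf f_1$, $\M=\R\mathbf f_1$ and $z_g=0$. Then $\rho_\M=0$ and
$W_H^\perp=0$, so \eqref{eq:old} reads $2H\delta_0$. Let
$\varepsilon(z,a)=(\delta_0\mathbf 1\{z=0,\,a>0\}+Lr(z))\,\mathbf f_2$. Almost surely, a Gaussian
plan with positive first action ends at distance $\delta_0(1+L)^{H-1}$ from $\M$, and one with
negative first action stays on $\M$. Take two independent candidates. Since $\hat D(-u)=\hat D(u)$,
with probability $1/4$ the planner picks one of the first kind over one of the second. Its
suboptimality then tends to $\delta_0(1+L)^{H-1}$ as $\sigma_u\to0$. Here $L_c=0$ and
$\varrho(\ell)=1+\ell$.

\paragraph{The number of candidates cannot be ignored.}
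Take $d=1$, $\M=\{0\}$, $\hat A=0$, $\hat B=1$, $H=2$ and $\varepsilon(z,a)=Lz$. Then
$\hat z_2=u_1$ and $z_2=u_1+Lu_0$. For independent candidates and $z_g\to+\infty$, the expected
suboptimality tends to $\sigma_u(\sqrt{1+L^2}-1)$ times the expected maximum of $N$ standard
normal variables. This has order $\sqrt{\log N}$, whereas \eqref{eq:old} does not depend on $N$.

\paragraph{Norm recursions are exponentially loose.}
Let $\hat A=J_d$ be the nilpotent shift $\mathbf f_j\mapsto\mathbf f_{j+1}$ and
$P=\mathbf f_d\mathbf f_d^\top$. Then $\gamma(\lambda)^2=\sum_{j=1}^d\lambda^{-2j}$ and
$L_c=d^{-1/2}$. Take $d=H$, $L=1/(4\sqrt H)$ and the zero plan. Since
$\|P\hat A^i\|=\|\hat A^i\|=1$ for $i<H$, propagating norms gives only
$\eta\le\delta_0((1+L)^H-1)/L=\delta_0e^{\Theta(\sqrt H)}$. Theorem~\ref{thm:gap} gives
$\eta\le5H\delta_0$.

\paragraph{Non-expansiveness cannot be dropped.}
For $n\ge2$ let $\hat A=J_n\oplus\left(\begin{smallmatrix}0&0\\ n&0\end{smallmatrix}\right)$,
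$P=\mathbf f_n\mathbf f_n^\top$, $H=n+2$ and $\delta_0=1$, and take the zero plan. Again
$L_c=n^{-1/2}$, and $G_H<2n$. The residuals $\varepsilon_k=\mathbf f_{k+1}$ for $k<n$ give
$e_n=n\mathbf f_n$. Then $\varepsilon_n=Ln\,\mathbf f_{n+1}$ and $\varepsilon_{n+1}=0$ give
$\|e_H\|=Ln^2$. For $L=L_c/C$ we get $\eta/T_{CL}(0)\ge\sqrt n/(2C)$. So the upper bound cannot
hold with universal constants for arbitrary $\hat A$.

\section{Discussion and Outlook}

\paragraph{What the price prescribes.}
The quantity to monitor is $L/L_c$. When it is small, reducing the on-manifold residual and the
off-manifold reachability is all that is needed. When it is large, the on-manifold residual alone
can start an exponential divergence, even if the control is tangent and $\M$ is invariant under
$\hat A$. The horizon must then be limited on the scale $1/\log\varrho$.

\paragraph{Scope and limitations.}
The results are sharp up to constant factors, which we have not optimized. A constant factor in $L$
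changes the exponential rate, so above the threshold we determine that rate only through the
bracket $[\varrho(L/16),\varrho(4L)]$. The terms of $s^+$ involving $\rho_\M$ and $\log N$ are not
matched on every model. The quantity $\Reg$ lets the residual depend on the realized candidates, as
a certificate must. Theorem~\ref{thm:gap}(b) uses a time-dependent residual fixed in advance. We
take $\delta_0$ and $L$ as given and treat only affine manifolds.

If $\|S\hat AS^{-1}\|\le1$ for some invertible $S$, the theorems apply in the coordinates $Sz$,
which distort lengths by at most the condition number of $S$. For an arbitrary $\hat A$,
inequalities \eqref{eq:etaPsi} and \eqref{eq:general} below still give a valid certificate, for
which we claim no sharpness.

\paragraph{Outlook.}
Three questions remain. The first is the exact dependence on $N$ for a given model. The second is
the sharp price of a plan that leaves the manifold and then returns to it. The third is whether a
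comparable formula exists for curved manifolds, where $P$ varies along the rollout.

\section{Conclusion}

For a non-expansive latent model, the cost of planning off the data manifold is governed by the
resolvent $P(\zeta I-\hat A)^{-1}$. It determines a critical growth rate and an amplification
kernel. The resulting price bounds the planner's suboptimality from above and from below, with
constant factors that do not grow with the dimension or the horizon.

\appendix

\medskip
\noindent\textbf{Appendix overview.} Appendix~\ref{app:prelim} collects four elementary facts.
Appendices~\ref{app:upper} and~\ref{app:lower} prove the two halves of Theorem~\ref{thm:gap}, and
Appendix~\ref{app:regret} proves Theorem~\ref{thm:main}.

\section{Notation and preliminaries}
\label{app:prelim}

Write $A=\hat A$ and $R(\zeta)=(\zeta I-A^\top)^{-1}$, so that
$\gamma(\lambda)=\max_{|\zeta|=\lambda}\|R(\zeta)P\|$. The predicted and true normal components are
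$\hat y_k=P(\hat z_k-z_\M)$ and $y_k=\hat y_k+Pe_k$. The error satisfies $e_0=0$ and
$e_{k+1}=Ae_k+\varepsilon_k$. \emph{Whenever $i$ and $k$ occur in the same formula, $k=H-1-i$.}

\paragraph{Pairing.}
Every costate satisfies
$\ip{p_i}{e_{k+1}}=\ip{p_{i+1}}{e_k}+\ip{p_i}{\varepsilon_k}-\ip{v_i}{Pe_k}$. Summing over $i$,
\begin{equation}
\ip{p_0}{e_H}=\sum_{i<H}\big(\ip{p_i}{\varepsilon_k}-\ip{v_i}{Pe_k}\big).
\label{eq:pair}
\end{equation}

\paragraph{Energy.}
If $(q,w)$ is a costate with $q_0=0$, and $\lambda>\spr(A)$, then for all $\tau\ge1$
\begin{equation}
\sum_{i<\tau}\lambda^{-2i}\|q_i\|^2\le\gamma(\lambda)^2\sum_{i<\tau-1}\lambda^{-2i}\|w_i\|^2.
\label{eq:energy}
\end{equation}
Indeed, setting $w_i=0$ for $i\ge\tau-1$ does not change the left side. After doing so,
$\sum_iq_i\zeta^{-i}=R(\zeta)P\sum_iw_i\zeta^{-i}$ on $|\zeta|=\lambda$, and Parseval's identity
gives \eqref{eq:energy}.

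\paragraph{Resolvent bounds.}
Since $\|A\|\le1$, for $|\zeta|=\lambda>1$ we have
$\|x\|/(\lambda+1)\le\|R(\zeta)x\|\le\|x\|/(\lambda-1)$. For $\lambda'>\lambda$, apply the identity
$R(\zeta)=(I+(\zeta'-\zeta)R(\zeta))R(\zeta')$ with $\zeta'=\zeta\lambda'/\lambda$. As $P\ne0$, we
obtain
\begin{equation}
\frac1{\lambda+1}\le\gamma(\lambda)\le\frac{\lambda'-1}{\lambda-1}\,\gamma(\lambda')
\qquad(1<\lambda<\lambda').
\label{eq:harnack}
\end{equation}

\paragraph{Summation by parts.}
Let $t_0\ge\dots\ge t_{H-1}\ge t_H=0$. For any numbers $a_i$,
\begin{equation}
\sum_{i<H}a_it_i=\sum_{\tau=1}^H(t_{\tau-1}-t_\tau)\sum_{i<\tau}a_i.
\label{eq:abel}
\end{equation}
So an inequality that holds between all partial sums of two sequences also holds between their
$t$-weighted sums.

\section{The upper bound on the gap}
\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:kernel}}

Put $\xi_i=x_i/t_i$, with $\xi_i=0$ if $t_i=0$. Then $\E\xi_i^2\le1$. By \eqref{eq:abel} it
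suffices to prove, for each $\tau\le H$, that
\begin{equation}
V_\tau:=\E\sup_p\sum_{i<\tau}\|p_i\|\xi_i\ \le\ K\sum_{i<\tau}\kappa_i(4L),
\label{eq:Vtau}
\end{equation}
where the supremum is over costates of gain $L$.

Let $\lambda>\spr(A)$ satisfy $\theta:=L\gamma(\lambda)<1$. Write
$|p|^2=\sum_{i<\tau}\lambda^{-2i}\|p_i\|^2$ and
\[
f^2=\max_{\|p_0\|=1}\sum_{i<\tau}\lambda^{-2i}\|(A^\top)^ip_0\|^2.
\]
A costate of gain $L$ splits as $p_i=(A^\top)^ip_0+q_i$, where $(q,v)$ is a costate with $q_0=0$.
By \eqref{eq:energy}, $|q|\le\theta|p|\le\theta(f+|q|)$. The Cauchy--Schwarz inequality now gives,
for any $\xi\ge0$,
\begin{equation}
\sum_{i<\tau}\|p_i\|\xi_i\le\sum_{i<\tau}\|A^i\|\xi_i
+\frac{\theta f}{1-\theta}\Big(\sum_{i<\tau}\lambda^{2i}\xi_i^2\Big)^{1/2}.
\label{eq:general}
\end{equation}
This step does not use $\|A\|\le1$. Taking expectations,
\[
V_\tau\le G_\tau+\frac\theta{1-\theta}\,Q,\qquad
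Q=f\Big(\sum_{i<\tau}\lambda^{2i}\Big)^{1/2}.
\]
It remains to choose $\lambda$.

\emph{Case 1: $4L>L_c$.} Here $K=5$. Take $\lambda=\varrho(4L)>1$, so that $\theta=1/4$. Then
$G_\tau\le\sum_{i<\tau}\lambda^i$ and
\[
Q\le\Big(\sum_{i<\tau}\lambda^{-2i}\Big)^{1/2}\Big(\sum_{i<\tau}\lambda^{2i}\Big)^{1/2}
=\sum_{i<\tau}\lambda^{2i-(\tau-1)}\le\sum_{i<\tau}\lambda^i.
\]
So \eqref{eq:Vtau} holds, even with $4/3$ in place of $K$.

\emph{Case 2: $4L\le L_c$ and $\|A^\tau\|\ge1/2$.} The norms $\|A^i\|$ are nonincreasing, so
$\tau\le2G_\tau$. Every $\lambda>1$ has $\theta\le L/L_c$. Letting $\lambda\downarrow1$ gives
$Q\le\tau\le2G_\tau$ in the limit.

\emph{Case 3: $4L\le L_c$ and $\|A^\tau\|<1/2$.} Now $\spr(A)<1$, and
$G:=\sum_{i\ge0}\|A^i\|\le2G_\tau$ by submultiplicativity. On the unit circle
$\|R(\zeta)\|\le G$, and $\gamma(1)\le1/L_c$ by continuity. Take $\lambda=1-1/(2G)$. For
$|\zeta|=1$ and $c\in[\lambda,1]$, a Neumann series shows that
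\[
R(c\zeta)=\big(I-(1-c)\zeta R(\zeta)\big)^{-1}R(\zeta)
\]
exists and that $\|R(c\zeta)x\|\le2\|R(\zeta)x\|$ for all $x$. Hence $\lambda>\spr(A)$ and
$\theta\le2L/L_c$. Parseval's identity on the circles of radii $\lambda$ and $1$ gives
$f^2\le4\lambda^2\sum_{i\ge0}\|A^i\|^2\le4\lambda^2G$. Therefore
\[
Q^2\le\frac{4\lambda^2G}{1-\lambda^2}=\frac{8\lambda^2}{1+\lambda}\,G^2\le4G^2,
\qquad\text{so}\qquad Q\le4G_\tau.
\]

In Cases 2 and 3 we have $\theta\le2L/L_c\le1/2$ and $Q\le4G_\tau$. Thus
$V_\tau\le(1+16L/L_c)G_\tau=KG_\tau$, which is \eqref{eq:Vtau}. \qed

\subsection{Proof of Theorem~\ref{thm:gap}(a)}

Put $b_i(u)=\delta_0+L\|\hat y_k\|$. Any residual sequence in the definition of $\eta$ has
$\|\varepsilon_k\|\le b_i(u)+L\|Pe_k\|$. Splitting $\varepsilon_k$ into two parallel vectors, we can
write $\varepsilon_k=h_k+\Delta_kPe_k$ with $\|h_k\|\le b_i(u)$ and a matrix $\Delta_k$ of norm at
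most $L$. Choose a unit vector $p_0$ with $\ip{p_0}{e_H}=\|e_H\|$, and define a costate of gain $L$
by $v_i=P\Delta_k^\top p_i$. Then \eqref{eq:pair} reads $\|e_H\|=\sum_{i<H}\ip{p_i}{h_k}$, so
\begin{equation}
\eta(u)\le\Psi(b(u)).
\label{eq:etaPsi}
\end{equation}
By Minkowski's inequality $\E\,b_i(u)^2\le(\delta_0+Ls_k)^2$, and $\delta_0+Ls_k$ is nonincreasing
in $i$. Lemma~\ref{lem:kernel} completes the proof. \qed

\section{The lower bound on the gap}
\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:real}}
\label{app:real}

Let $\varrho=\varrho(\ell)$. Since $\gamma(\varrho)=1/\ell$, there are $\zeta$ with
$|\zeta|=\varrho$ and complex vectors $p,v$ such that
\[
(\zeta I-A^\top)p=v,\qquad Pv=v,\qquad\|p\|=1,\qquad\|v\|=\ell.
\]
Multiply $p$ and $v$ by a common phase so that $p^\top p\ge0$. Then $p=a+\ii b$ with real vectors
$a\perp b$ and $\|b\|\le\|a\|$.

\emph{Case 1: $\|b\|\ge1/8$.} Put $p_i=\operatorname{Im}(\zeta^ip)/\|b\|$ and
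$v_i=\operatorname{Im}(\zeta^iv)/\|b\|$. This is a costate with $\|p_0\|=1$. For real $\psi$,
\[
\|\operatorname{Im}(e^{\ii\psi}p)\|^2=\|a\|^2\sin^2\psi+\|b\|^2\cos^2\psi\ge\|b\|^2.
\]
Hence $\|p_i\|\ge\varrho^i$ and $\|v_i\|\le8\ell\varrho^i\le8\ell\|p_i\|$.

\emph{Case 2: $\|b\|<1/8$.} We may assume $\operatorname{Re}\zeta\ge0$. Otherwise replace
$(A,\zeta,v)$ by $(-A,-\zeta,-v)$. A costate $(p_i,v_i)$ for $-A$ gives the costate
$((-1)^ip_i,(-1)^{i+1}v_i)$ for $A$, with the same norms.

Write $\zeta-1=ce^{\ii\phi}$ with $c>0$ and $|\phi|\le\pi$. If $x=\operatorname{Re}\zeta<1$, then
$|\operatorname{Im}\zeta|\ge\sqrt{1-x^2}\ge1-x$. It follows that $|\phi|\le3\pi/4$ in all cases.
Let $\lambda=1+c\ge\varrho$ and $M=cR(\lambda)$. The matrix $M$ is real and $\|M\|\le1$. Since
$v=(\lambda I-A^\top)p-(\lambda-\zeta)p$,
\[
R(\lambda)v=p-(1-e^{\ii\phi})Mp.
\]
Let $\hat a=a/\|a\|$ and $\mu=\hat a^\top M\hat a\in\R$. Then
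\[
\hat a^\top R(\lambda)v=\|a\|\,(1-\mu+\mu e^{\ii\phi})-\ii(1-e^{\ii\phi})\,\hat a^\top Mb.
\]
The real part of $e^{-\ii\phi/2}(1-\mu+\mu e^{\ii\phi})$ equals $\cos(\phi/2)$. Therefore
\[
\|R(\lambda)v\|\ge\|a\|\cos\frac{3\pi}8-2\|b\|
\ge\sqrt{\frac{63}{64}}\,\cos\frac{3\pi}8-\frac14>0.129>\frac18=\frac{\|v\|}{8\ell}.
\]
Because $R(\lambda)$ is real, one of the real and imaginary parts of $v$, call it $v'$, satisfies
$\|v'\|<8\ell\|R(\lambda)v'\|$. Rescale $v'$ so that $\|R(\lambda)v'\|=1$. Then
$p_i=\lambda^iR(\lambda)v'$ and $v_i=\lambda^iv'$ form a costate of gain $8\ell$ with
$\|p_i\|=\lambda^i\ge\varrho^i$. \qed

\subsection{Proof of Lemma~\ref{lem:stop}}
\label{app:stop}

Start from $q_0=0$. Call a time $i<n$ \emph{off} if $\|q_i\|>8m_i$, and \emph{on} otherwise. Set
$w_i=\ell m_ix_i/\|x_i\|$ if $i$ is on and $x_i\ne0$, and $w_i=0$ otherwise. Let
$q_{i+1}=A^\top q_i+w_i$.

\emph{The costate is feasible.} The first inequality in \eqref{eq:harnack} gives
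$\ell\le1+\varrho$. When $\varrho=1$, this follows from $\ell\le L_c$ by letting
$\lambda\downarrow1$. If $i$ is on, then
$\|q_{i+1}\|\le(8+\ell)m_i\le(9+\varrho)m_i\le10m_{i+1}$. If $i$ is off, then
$\|q_{i+1}\|\le\|q_i\|$. Since $m_i$ is nondecreasing, induction gives $\|q_i\|\le10m_i$ for all
$i<n$.

\emph{The off times carry little weight.} If $\varrho>1$, then \eqref{eq:harnack} gives
$\gamma(\sqrt\varrho)\le(\sqrt\varrho+1)/\ell\le2\sqrt\varrho/\ell$. If $\varrho=1$, letting
$\lambda\downarrow1$ shows that \eqref{eq:energy} holds at $\lambda=1$ with $1/\ell$ in place of
$\gamma$. In both cases, for $\tau\le n$,
\[
\sum_{\substack{i<\tau\\ i\text{ off}}}m_i
\le\frac1{64m_0}\sum_{i<\tau}\varrho^{-i}\|q_i\|^2
\le\frac1{64m_0}\cdot\frac{4\varrho}{\ell^2}\sum_{i<\tau-1}\varrho^{-i}\ell^2m_i^2
=\frac1{16}\sum_{i<\tau-1}m_{i+1}\le\frac1{16}\sum_{i<\tau}m_i.
\]
By \eqref{eq:abel}, $\sum_{i\text{ off}}m_it_i\le\frac1{16}\sum_{i<n}m_it_i$ for every realization
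of $x$.

\emph{Conclusion.} An index with $t_i=0$ has $x_i=0$ almost surely and can be omitted. By
Cauchy--Schwarz,
\[
\E\sum_{i\text{ off}}m_i\|x_i\|
\le\Big(\E\sum_{i\text{ off}}m_it_i\Big)^{1/2}
\Big(\sum_{i<n}m_i\frac{\E\|x_i\|^2}{t_i}\Big)^{1/2}\le\frac14\sum_{i<n}m_it_i.
\]
Hence $\E\,\Phi(x)\ge\ell\,\E\sum_{i\text{ on}}m_i\|x_i\|\ge\ell(\frac12-\frac14)\sum_{i<n}m_it_i$.
\qed

\subsection{Proof of Theorem~\ref{thm:gap}(b)}
\label{app:gaplower}

Set $\ell=L/16$.

\emph{Step 1: a fixed costate.} We choose $n\le H$, weights $m_i$ as in Lemma~\ref{lem:stop}, and a
costate $(p,v)$ of gain $8\ell=L/2$ such that
\begin{equation}
\|p_i\|\ge m_i\quad(i<n),\qquad
\sum_{i<\min(\tau,n)}m_i\ge\frac14\sum_{i<\tau}\kappa_i(\ell)\quad(\tau\le H).
\label{eq:carrier}
\end{equation}
If $\ell>L_c$, take $n=H$, $m_i=\varrho(\ell)^i$ and the costate of Lemma~\ref{lem:real}.

If $\ell\le L_c$, let $n$ be the largest integer in $[1,H]$ with $\|A^{n-1}\|\ge1/2$. Take a unit
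vector $p_0$ with $\|(A^\top)^{n-1}p_0\|\ge1/2$, and put $v_i=0$ and $m_i=1/2$. The norms $\|p_i\|$
are nonincreasing, so $\|p_i\|\ge1/2$ for $i<n$. For $\tau\le n$ we have $G_\tau\le\tau$. If
$n<\tau\le H$, then $\|A^n\|<1/2$ and so $G_\tau\le2n$. This proves \eqref{eq:carrier}.

By \eqref{eq:abel} and \eqref{eq:carrier}, every nondecreasing profile $s\ge0$ satisfies
\begin{equation}
\sum_{i<n}m_i(\delta_0+Ls_k)\ge\tfrac14\,T_{L/16}(s).
\label{eq:mT}
\end{equation}

\emph{Step 2: two residual laws.} Put $\omega_k=p_i/\|p_i\|$ for $i<n$, and $\omega_k=0$ otherwise.
Fix a sign and a plan $u$, and use
\[
\varepsilon_k=\pm\beta_k\omega_k,\qquad\beta_k=\delta_0+L\|y_k\|.
\]
Call the terminal state $z_H^\pm(u)$. For $i\ge n$ we have $\varepsilon_k=0$ and $e_k=0$, so only
the indices $i<n$ contribute to \eqref{eq:pair}. Define the affine function
\[
F(u)=\ip{p_0}{\hat z_H(u)}+\sum_{i<n}\ip{v_i}{\hat y_k(u)}.
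\]
Substitute $Pe_k=y_k-\hat y_k$ in \eqref{eq:pair}. Since
$|\ip{v_i}{y_k}|\le\frac L2\|p_i\|\|y_k\|\le\frac12\|p_i\|\beta_k$, we obtain
\begin{equation}
\pm\big(\ip{p_0}{z_H^\pm(u)}-F(u)\big)
=\sum_{i<n}\big(\|p_i\|\beta_k\mp\ip{v_i}{y_k}\big)\ge\frac12\sum_{i<n}m_i\beta_k.
\label{eq:push}
\end{equation}

\emph{Step 3: the residual stays large.} Let $(q,w)$ be any costate that is feasible in the
definition of $\Phi$. Since $q_0=0$, \eqref{eq:pair} gives
\[
\sum_{i<n}\ip{w_i}{\hat y_k}=\sum_{i<n}\big(\ip{w_i}{y_k}-\ip{q_i}{\varepsilon_k}\big)
\le\sum_{i<n}m_i\big(\ell\|y_k\|+10\beta_k\big)\le11\sum_{i<n}m_i\beta_k.
\]
Also $\beta_k\ge\delta_0$. Let $X(u)=(\hat y_{H-1-i}(u))_{i<n}$ and
\[
S(u)=\max\Big\{\delta_0\sum_{i<n}m_i,\ \tfrac1{11}\,\Phi(X(u))\Big\}.
\]
For either sign, $\sum_{i<n}m_i\beta_k\ge S(u)$. So \eqref{eq:push} shows that every plan satisfies
\begin{equation}
\ip{p_0}{z_H^+(u)}\ge F(u)+\tfrac12S(u),\qquad\ip{p_0}{z_H^-(u)}\le F(u)-\tfrac12S(u).
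\label{eq:bracket}
\end{equation}

\emph{Step 4: expectations.} Lemma~\ref{lem:stop} with $t_i=s_k$ gives
$\E\,\Phi(X(u))\ge\frac L{64}\sum_{i<n}m_is_k$. Using $\max\{a,b/704\}\ge(a+b)/705$ and
\eqref{eq:mT},
\begin{equation}
\E\,S(u)\ge\frac1{705}\sum_{i<n}m_i(\delta_0+Ls_k)\ge\frac1{2820}\,T_{L/16}(s).
\label{eq:ES}
\end{equation}
By \eqref{eq:bracket}, the two terminal errors satisfy
$\|e_H^+\|+\|e_H^-\|\ge\ip{p_0}{z_H^+-z_H^-}\ge S(u)$. One of the two signs therefore has
$\E\|e_H\|\ge T_{L/16}(s)/5640$. \qed

\section{From the gap to control suboptimality}
\label{app:regret}

For a Gaussian plan, $\hat y_k=P(A^kz_0-z_\M)+g_k$, where $g_k$ is a centered Gaussian vector with
covariance $\sigma_u^2W_k^\perp$. Both $\tr W_k^\perp$ and $\|W_k^\perp\|$ are nondecreasing in $k$.

\subsection{Proof of Theorem~\ref{thm:main}(a)}

As in Theorem~1 of \cite{you}, every admissible residual and every $u\in\U$ satisfy
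\[
D(\hat u)\le\hat D(\hat u)+\eta(\hat u)\le\hat D(u)+\eta(\hat u)\le D(u)+\eta(u)+\eta(\hat u).
\]
Let $\psi(u)=\Psi(b(u))$. By \eqref{eq:etaPsi}, $\Reg(\hat u)\le2\max_\U\psi$.
Lemma~\ref{lem:kernel} gives
\[
\E\,\psi(u)\le K\sum_{i<H}\kappa_i(4L)\,(\delta_0+L\rho_\M+Ls_k).
\]
The functional $\Psi$ is monotone and sublinear, and
$|b_i(u)-b_i(u')|\le L\|W_k^\perp\|^{1/2}\|u-u'\|$. Lemma~\ref{lem:kernel}, applied to a
deterministic $x$, shows that $\psi$ is Lipschitz with constant
\[
\Lambda=KL\sum_{i<H}\kappa_i(4L)\,\|W_k^\perp\|^{1/2}.
\]
The Gaussian concentration inequality \cite[Theorem~5.5]{blm} states that a $\Lambda$-Lipschitz
function of $u\sim N(0,\sigma_u^2I)$ satisfies
$\E\,e^{c(\psi-\E\psi)}\le e^{c^2\sigma_u^2\Lambda^2/2}$ for all real $c$. Bound the maximum of the
$N$ exponentials by their sum, apply Jensen's inequality, and optimize over $c>0$. For any joint
law this gives $\E\max_\U\psi\le\E\,\psi+\sigma_u\Lambda\sqrt{2\log N}\le K\,T_{4L}(s^+)$. \qed

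\subsection{Proof of Theorem~\ref{thm:main}(b)}

We use $p_0$, $\omega_k$, $F$, $X$ and $S$ from Appendix~\ref{app:gaplower}. Write
$T=T_{L/16}(s)$, and assume $T>0$, since otherwise there is nothing to prove.

\emph{Step 1: comparing two candidates.} In both settings the $NH$ actions that occur in $\U$ are
almost surely distinct. Given candidates $u\ne u'$, choose a continuous vector field $\omega(a)$
with $\|\omega(a)\|\le1$, $\omega(u_k)=\omega_k$ and $\omega(u'_k)=-\omega_k$. The residual
\[
\varepsilon(z,a)=(\delta_0+Lr(z))\,\omega(a)
\]
is admissible. It sends $u$ to $z_H^+(u)$ and $u'$ to $z_H^-(u')$. Take the goal $z_g=-\Gamma p_0$.
As $\Gamma\to\infty$ we have $\|z-z_g\|-\Gamma\to\ip{p_0}{z}$ for each $z$. So \eqref{eq:bracket}
gives
\begin{equation}
\liminf_{\Gamma\to\infty}\Reg(u)\ge F(u)-F(u')+\tfrac12S(u)+\tfrac12S(u').
\label{eq:two}
\end{equation}
Let $Y=\min_{u\in\U}\liminf_{\Gamma\to\infty}\Reg(u)$. Since $\Reg\ge0$ and $\U$ is finite, Fatou's
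lemma gives $\liminf_{\Gamma\to\infty}\E\min_\U\Reg\ge\E Y$. It therefore suffices to show
$\E Y>T/12000$.

\emph{Step 2: the Gaussian excursion.} Write $X(u)=\bar X+X^0(u)$, where $\bar X$ is deterministic
and $X^0$ is linear in $u$. A centered Gaussian vector satisfies
$\E\|g_k\|^4\le3(\E\|g_k\|^2)^2=3s_k^4$. H\"older's inequality then gives
$\E\|g_k\|\ge s_k/\sqrt3\ge s_k/2$. By Lemma~\ref{lem:stop},
\begin{equation}
\E\,\Phi(X^0(u))\ge\frac L{64}\sum_{i<n}m_is_k.
\label{eq:EPhi}
\end{equation}
Since $\Phi$ is a seminorm, any fixed $x$ and any symmetric integrable random $X'$ satisfy
\begin{equation}
\E\,\Phi(x+X')=\tfrac12\,\E\big[\Phi(x+X')+\Phi(x-X')\big]\ge\max\{\Phi(x),\ \E\,\Phi(X')\}.
\label{eq:sym}
\end{equation}
In particular $\E\,\Phi(X(u))\ge\E\,\Phi(X^0(u))$, so \eqref{eq:ES} holds for a Gaussian plan and
any $z_0$.

\emph{Step 3: two correlated candidates.} By \eqref{eq:two},
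$Y\ge\frac12S(u)+\frac12S(u')-|F(u)-F(u')|$. Since $F$ is affine, $\E|F(u)-F(u')|\to0$ as
$\alpha\to1$. Hence $\liminf_{\alpha\to1}\E Y\ge T/2820$.

\emph{Step 4: many independent candidates.} Let $\mathbf h$ be a unit vector in plan space that
points along the gradient of $F$, chosen arbitrarily if $F$ is constant. Decompose each candidate
as $u=\sigma_uZ\mathbf h+u^\perp$, where $Z$ is standard normal and independent of
$u^\perp\perp\mathbf h$. Let $u^{(1)}$ and $u^{(2)}$ be the candidates with the smallest and second
smallest values $Z_{(1)}\le Z_{(2)}$. Then $u^{(1)}$ minimizes $F$ on $\U$. In \eqref{eq:two}, take
$u'=u^{(1)}$ if $u\ne u^{(1)}$, and $u'=u^{(2)}$ if $u=u^{(1)}$. In both cases the right side
contains $\frac12S(u^{(1)})$, so
\begin{equation}
Y\ge\tfrac12S(u^{(1)})-\sigma_u\|\nabla F\|\,(Z_{(2)}-Z_{(1)}).
\label{eq:spacing}
\end{equation}

Condition on the $Z$-values of all candidates. The component $u^\perp$ of $u^{(1)}$ keeps its
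original symmetric law. Put $X^{\mathbf h}=X^0(\sigma_u\mathbf h)$. There is a constant $C_0$,
independent of $N$, such that $\Phi(\bar X+ZX^{\mathbf h})\ge\Phi(X^{\mathbf h})$ whenever
$|Z|\ge C_0$. This is trivial if $\Phi(X^{\mathbf h})=0$ and follows from the triangle inequality
otherwise. On the event $Z_{(1)}\le-C_0$, inequality \eqref{eq:sym} shows that the conditional
expectation of $\Phi(X(u^{(1)}))$ is at least
\[
\max\big\{\Phi(X^{\mathbf h}),\ \E\,\Phi(X^0(u^\perp))\big\}
\ge\tfrac12\,\E\,\Phi(X^0(u))\ge\frac L{128}\sum_{i<n}m_is_k.
\]
Here we used the triangle inequality, $\E|Z|\le1$ and \eqref{eq:EPhi}. Arguing as in \eqref{eq:ES},
the conditional expectation of $S(u^{(1)})$ on this event is at least $T/(4\cdot1409)=T/5636$.

For independent standard normal variables, $Z_{(1)}\to-\infty$ and $Z_{(2)}-Z_{(1)}\to0$ in
probability as $N\to\infty$ \cite[Chapters~1 and~2]{llr}. Fix $c>0$. Use \eqref{eq:spacing} on the
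event $\{Z_{(1)}\le-C_0,\ Z_{(2)}-Z_{(1)}\le c\}$, and use $Y\ge0$ on its complement. Letting
$N\to\infty$ and then $c\to0$ gives
\[
\liminf_{N\to\infty}\E Y\ge\frac T{11272}>\frac T{12000}.
\]
This proves Theorem~\ref{thm:main}(b). \qed

\end{document}
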